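# Group Moves Relax in Linear Time on Finely Sampled Pose Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Metropolis-Hastings algorithms with group moves were designed to sample posteriors whose factors have different symmetries, such as those of simultaneous localization and mapping (SLAM). We determine how fast such moves converge as a trajectory is sampled more and more finely. The poses may lie in SE(2), SE(3), or any group of rigid motions with a compact connected rotation group. The network of loop closures is arbitrary but fixed, and the noise may be anisotropic and of any size. For $T$ poses we prove a dichotomy. Rigid moves of subtrees have relaxation time $\Theta(T)$ if the rotation group is simply connected. Otherwise, and in particular for SE(2) and SE(3), one loop makes the relaxation time exponential in $T$. A further group move, used about once in $T$ steps, restores $\Theta(T)$ in every case. These results follow from a spectral gap for finite group moves in the continuous-time limit, where the posterior is singular with respect to the motion prior.

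## 1 INTRODUCTION

Many inference problems concern a path in continuous time, and the number of unknowns depends only on how often the path is sampled. A Markov chain Monte Carlo (MCMC) algorithm for such a problem should need a bounded number of sweeps, however fine the sampling is. Algorithms that update one variable at a time typically fail this test, because consecutive variables become tightly coupled.

Shariff, György and Szepesvári (2015) addressed such coupling by proposing moves from groups that leave most factors of the target unchanged. Their application, following Torma et al. (2010), was to SLAM: one chooses a time step and moves everything after it by a rigid transformation. They proved detailed balance and observed that these moves succeed where single-variable updates stall. They gave no rate of convergence.

We give rates for the case that is hardest on these moves, in which loop closures are as precise as a single odometry step. The posterior is then neither log-concave nor a bounded perturbation of the prior, and the moves do not commute. Nevertheless, the only obstruction to a bounded number of sweeps is topological (Theorem 2), and one extra group move removes it (Theorem 1). To our knowledge these are the first spectral gap bounds of the correct order in the sampling rate for pose graphs with loops on a noncommutative group.

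Section 2 presents an example, the model and earlier work. Section 3 gives the algorithm and the main theorems. Section 4 states the infinite-dimensional inequality behind them, Section 5 specializes to SLAM, and Section 6 discusses limitations. All proofs are in the supplementary material.

## 2 MOTIVATION AND PROBLEM STATEMENT

Suppose a robot tracks only its heading, which performs a Brownian motion on the circle, and learns after $T$ steps that the heading has returned to its initial value. The posterior is a mixture of Gaussian bridges, one for each winding number. Within one component, single-pose updates relax in order $T^3$ steps, while rotations of all poses after a random time relax in order $T$ steps. Neither move can change the winding number without creating an improbably large increment. Adding a full turn, spread over many steps, changes it with probability bounded away from zero.

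We will show that this picture survives for noncommutative groups and any number of loops, where no such explicit description is available.

Let $G=K\ltimes\mathbb R^d$, where $K$ is a nontrivial compact connected Lie group acting orthogonally on $\mathbb R^d$, $d\ge0$. We write poses as $(R,r)$ and regard $G$ as a matrix group. It is unimodular, with Lie algebra $\mathfrak g=\mathfrak k\oplus\mathbb R^d$.

Let $\Gamma=(V,E)$ be a finite connected graph with root $o$ and $\kappa=|E|-|V|+1$ independent cycles. Parallel edges are allowed, and a self-loop is represented by two edges. We call the vertices *junctions* and the edges *corridors*. Each corridor is an oriented copy of $[0,1]$, along which the pose follows the Stratonovich equation

$$d\gamma=\gamma\circ(dw+v_e\,dt).\tag{1}$$

Here $v_e\in\mathfrak g$ is the commanded velocity, and $w$ is a standard Brownian motion for an inner product $\langle\cdot,\cdot\rangle_e$ on $\mathfrak g$. We usually omit the subscript $e$.

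**Assumption 1.** *Rotational and translational noise are independent: $\mathfrak k\perp\mathbb R^d$ in each inner product.*

Let $p^e_t(x^{-1}y)$ be the transition density of (1) with respect to Haar measure. Divide corridor $e$ into $N_e\ge1$ equal *steps*. For a step $f$ of $e$, write $f^-,f^+$ for its endpoints and $N_f=N_e$. The resulting *pose graph* has $T$ vertices besides the root. With $x_o=1$, the target is

$$\pi(x)\propto\prod_{e\in E}\ \prod_{f\subset e}p^e_{1/N_e}\big(x_{f^-}^{-1}x_{f^+}\big),\qquad x\in G^T.\tag{2}$$

The *model* consists of $G$, $\Gamma$, the velocities and the inner products. Constants $c,C>0$ depend on the model and never on the $N_e$.

Moves along groups appear in the generalised Gibbs sampler (Liu and Sabatti, 2000), the pivot algorithm (Madras and Sokal, 1988), and subgroup updates for lattice fields (Cabibbo and Marinari, 1982). Winding moves have been used against topological freezing in gauge theory (Albandea et al., 2021), and Carlone and Censi (2014) identified the role of winding numbers in planar orientation estimation. Birdal et al. (2018) analyze a gradient-based sampler on a fixed pose graph.

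Hairer et al. (2014) prove discretization-independent gaps for targets with a sufficiently regular density relative to a Gaussian measure. In our limit, a cycle makes the law of the driving noise singular with respect to Wiener measure. Guided proposals address this singularity (Delyon and Hu, 2006; Jensen et al., 2021), and we use one as a reference measure in the proof.

The closest analytic work concerns *gradient* inequalities on loop spaces. It includes a logarithmic Sobolev inequality with a potential and an ergodicity theorem for compact groups (Gross, 1991, 1993), a weak spectral gap (Aida, 1998), a simply connected manifold with no gap (Eberle, 2002), and a recent logarithmic Sobolev inequality for spheres (arXiv:2612.45752). Such inequalities do not by themselves give a gap for a chain making finite jumps.

## 3 METROPOLIS-HASTINGS WITH PIVOTS AND TURNS

### 3.1 Two Kinds of Group Moves

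Fix a basis $(\xi_a)$ of $\mathfrak g$, whose elements we call *axes*. The translation axes are the standard basis of $\mathbb R^d$. The rotation axes are a basis of $\mathfrak k$ such that $\exp\xi_a=1$ and the loops $t\mapsto\exp(t\xi_a)$, $0\le t\le1$, generate $\pi_1(K)$. To obtain one, take a basis of the integer lattice of a maximal torus and complete it by conjugates. For $\mathrm{SO}(d)$, full rotations in the coordinate planes will do.

Fix a minimum spanning tree of the pose graph for the lengths $1/N_f$. If all $N_e$ are equal, every spanning tree qualifies. For a tree step $f$, let $S_f$ be the set of poses that $f$ separates from the root in the tree.

**Procedure 1.** From the state $x$, make a transition as follows.

1. With probability $T/(T+1)$, propose a *pivot*. Choose a tree step $f$ and an axis $a$ uniformly, and draw $s\sim\mathcal N(0,1/N_f)$. Multiply every pose in $S_f$ on the left by $\exp(s\xi_a)$.
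2. Otherwise propose a *turn*. Choose a corridor, a rotation axis $a$ and a sign uniformly. Multiply the pose at each grid time $t$ of that corridor on the left by $\exp(\pm\min\{2t,1\}\xi_a)$.
3. Move to the proposal $x'$ with probability $\min\{1,\pi(x')/\pi(x)\}$.

Both proposals are symmetric and preserve Haar measure, so the chain is reversible. A pivot changes at most $\kappa+1$ factors of (2). A turn changes $O(T)$ factors, so the expected number per transition is bounded.

### 3.2 Convergence

The spectral gap of a reversible chain is

$$\operatorname{gap}=\inf_F\frac{\mathbb E\,(F(X_1)-F(X_0))^2}{2\operatorname{Var}_\pi F},\qquad X_0\sim\pi,$$

and its inverse is the relaxation time.

**Theorem 1.** *Under Assumption 1, Procedure 1 satisfies $c/T\le\operatorname{gap}\le4/T$ for all subdivisions $(N_e)$ and all minimum spanning trees.*

The next theorem says exactly when turns are needed.

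**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) If $K$ is simply connected, the chain that proposes only pivots also satisfies $c/T\le\operatorname{gap}\le4/T$.*

*(b) Suppose $K$ is not simply connected, $\kappa\ge1$, and all $N_e$ are equal. Consider any $\pi$-reversible chain in which each transition multiplies some set of poses on the left by one common element of $G$. Then $\operatorname{gap}\le Ce^{-cT}$.*

## 4 EXPLOITING SYMMETRIES IN CONTINUOUS TIME

All the densities (2) are marginals of one measure $\nu$ on continuous maps $\gamma:\Gamma\to G$. To sample it, draw the junction poses from (2) with every $N_e=1$, and join them by independent bridges of (1). From now on $\mathbb E$ refers to $\nu$.

Let $\mathcal K$ be the group of continuous, piecewise $C^1$ maps $k:\Gamma\to G$ that satisfy $k(o)=1$ and are constant near $t=1$ on each corridor. It acts by $\gamma\mapsto k\gamma$ and contains the turns. Let $\mathcal H$ be the space of real functions on $\Gamma$ with $\varphi(o)=0$ and $\int_\Gamma\varphi'^2<\infty$. Let $\mathcal H^\circ$ be its dense subspace of piecewise $C^1$ functions that are constant near $t=1$ on each corridor. We call $e^{\varphi\xi_a}$, with $\varphi\in\mathcal H^\circ$, an *elementary move* about axis $a$.

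Girsanov's theorem (Lemma 1 below) gives, for $k\in\mathcal K$,

$$\mathbb E[F(k\gamma)\rho_k]=\mathbb EF,\qquad \log\rho_k=-\int_\Gamma\langle\mathrm{Ad}_{\gamma^{-1}}(k^{-1}k'),dw\rangle-\frac12\int_\Gamma|\mathrm{Ad}_{\gamma^{-1}}(k^{-1}k')|^2dt.\tag{3}$$

On each corridor, define the *momentum* and *conductance* of axis $a$ by

$$m^a_t=\int_0^t\langle\mathrm{Ad}_{\gamma^{-1}}\xi_a,dw\rangle,\qquad c^a_t=|\mathrm{Ad}_{\gamma_t^{-1}}\xi_a|^2.$$

Put $W^a(\varphi)=\int_\Gamma\varphi'\,dm^a$ and $C_a=\sup_\Gamma c^a$. There is $c_0>0$ with $c^a\ge c_0$ for all axes. For translation axes $C_a\le C$, and for rotation axes $C_a\le C(1+\sup_\Gamma|r|^2)$.

Let $\mathcal I_a$ be the σ-field of events invariant, up to null sets, under the elementary moves about axis $a$. These moves leave $c^a$ unchanged. As a result, the posterior is exactly Gaussian along their orbits.

**Proposition 1.** *Given $\mathcal I_a$, the process $W^a$ is centred Gaussian with covariance $\int_\Gamma c^a\varphi'\psi'$. For every subdivision there is a random vector $\beta\in\mathbb R^T$ such that each $\exp(-\beta_i\xi_a)x_i$ is $\mathcal I_a$-measurable. With $\beta_o=0$, its conditional density is proportional to*

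$$\exp\Big(-\frac12\sum_f\lambda_f(\beta_{f^+}-\beta_{f^-})^2\Big),\qquad\lambda_f=\Big(\int_f\frac{dt}{c^a}\Big)^{-1}.$$

The main task is to show that these finitely many Gaussian families, together with the turns, control the whole measure. Define $\mathcal E=\mathcal E_0+\mathcal E_1$ by

$$\mathcal E_0(F)=\sum_a\mathbb E\,\frac{\operatorname{Var}(F\mid\mathcal I_a)}{(1+C_a)^2},\qquad \mathcal E_1(F)=\sum_{\text{turns }k}\mathbb E\big[\min\{1,\rho_k\}\,(F(k\gamma)-F(\gamma))^2\big].$$

The weights in $\mathcal E_0$ account for the difficulty of rotating poses that lie far from the origin.

**Theorem 3.** *Under Assumption 1, $\operatorname{Var}_\nu F\le C\,\mathcal E(F)$ for every $F\in L^2(\nu)$. If $K$ is simply connected, then $\operatorname{Var}_\nu F\le C\,\mathcal E_0(F)$.*

Most of the proof goes into excluding small traps.

**Proposition 2.** *There are $\varepsilon,\delta>0$ such that $\mathcal E(1_A)\ge\delta\,\nu(A)$ whenever $\nu(A)\le\varepsilon$.*

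The idea is that conditioning on a nearly invariant set barely changes the Gaussian law along any one axis. Each axis controls one component of the drift that the conditioning induces. Together the axes bound the whole drift, and hence the likelihood ratio, so the set cannot be very small.

## 5 THE SLAM PROBLEM

Piecewise constant controls are represented by consecutive corridors. An exact return to an earlier pose is represented by corridors sharing a junction. A relative pose measurement with fixed noise is a corridor with $N_e=1$. When the spanning tree is the robot's trajectory, the sets $S_f$ are the sets of poses moved by the MCMC-SLAM algorithm of Shariff et al. (2015).

Since $\pi_1(\mathrm{SO}(2))=\mathbb Z$ and $\pi_1(\mathrm{SO}(3))=\mathbb Z_2$, Theorem 2(b) applies to those trajectory moves in both the plane and space, whatever proposal distribution is used. At low noise one winding class may carry nearly all the mass, so the obstruction need not show in experiments. In space, Theorem 2(a) with $K=\mathrm{Spin}(3)$ shows that pivots alone suffice when rotations are modelled by unit quaternions.

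Theorem 1 covers the full SE(2) and SE(3) posteriors. From an initial law with density at most $M$ relative to $\pi$, the lazy version of Procedure 1 reaches total variation error $\epsilon$ after $O(T\log(M/\epsilon))$ transitions. The expected number of factor evaluations is of the same order.

**Remark 1.** Suppose (2) is multiplied by a further likelihood $\ell$ with $\sup\ell/\inf\ell\le B$, for example finitely many range readings with an outlier floor. Comparing stationary flows and variances shows that the lower bounds on the gap lose at most a factor $B$.

## 6 CONCLUSIONS AND FUTURE WORK

For a fixed network of loops, group moves relax in a bounded number of sweeps at every sampling rate, provided they can change every winding class.

The proof of Theorem 3 is by contradiction and gives no explicit constant. In particular, we make no claim about the dependence on the number of loops or on the noise level. We assume that the transition densities can be evaluated, and our pivots use random-walk proposals, whereas MCMC-SLAM redraws a step from the motion model. Upper bounds on the relaxation time for that proposal, for correlated rotational and translational noise, and for degenerate noise remain open.

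## References

S. Aida. Uniform positivity improving property, Sobolev inequalities, and spectral gaps. *J. Funct. Anal.*, 158, 1998.

D. Albandea, P. Hernández, A. Ramos, and F. Romero-López. Topological sampling through windings. *Eur. Phys. J. C*, 81, 2021.

Y. Amit. Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Ann. Statist.*, 24, 1996.

arXiv:2612.45752. The logarithmic Sobolev inequality on the based loop space over a sphere. Preprint.

T. Birdal, U. Şimşekli, M. O. Eken, and S. Ilic. Bayesian pose graph optimization via Bingham distributions and tempered geodesic MCMC. In *NeurIPS*, 2018.

N. Cabibbo and E. Marinari. A new method for updating SU(N) matrices in computer simulations of gauge theories. *Phys. Lett. B*, 119, 1982.

L. Carlone and A. Censi. From angular manifolds to the integer lattice. *IEEE Trans. Robotics*, 30, 2014.

B. Delyon and Y. Hu. Simulation of conditioned diffusion and application to parameter estimation. *Stochastic Process. Appl.*, 116, 2006.

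A. Eberle. Absence of spectral gaps on a class of loop spaces. *J. Math. Pures Appl.*, 81, 2002.

L. Gross. Logarithmic Sobolev inequalities on loop groups. *J. Funct. Anal.*, 102, 1991.

L. Gross. Uniqueness of ground states for Schrödinger operators over loop groups. *J. Funct. Anal.*, 112, 1993.

M. Hairer, A. M. Stuart, and S. J. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.*, 24, 2014.

J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2nd edition, 2003.

M. H. Jensen, S. Joshi, and S. Sommer. Bridge simulation and metric estimation on Lie groups. arXiv:2106.03431, 2021.

V. F. R. Jones and K. Schmidt. Asymptotically invariant sequences and approximate finiteness. *Amer. J. Math.*, 109, 1987.

J. A. Kelner, L. Orecchia, A. Sidford, and Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. In *STOC*, 2013.

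G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.*, 309, 1988.

J. S. Liu and C. Sabatti. Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation. *Biometrika*, 87, 2000.

N. Madras and A. D. Sokal. The pivot algorithm. *J. Stat. Phys.*, 50, 1988.

K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.*, 24, 1996.

G. O. Roberts and J. S. Rosenthal. Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.*, 2, 1997.

D. W. Robinson. *Elliptic Operators and Lie Groups*. Oxford University Press, 1991.

G. Sadasue. Equivalence-singularity dichotomy for the Wiener measures on path groups and loop groups. *J. Math. Kyoto Univ.*, 35, 1995.

R. Shariff, A. György, and C. Szepesvári. Exploiting symmetries to construct efficient MCMC algorithms with an application to SLAM. In *AISTATS*, 2015.

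P. Torma, A. György, and C. Szepesvári. A Markov-chain Monte Carlo approach to simultaneous localization and mapping. In *AISTATS*, 2010.

## SUPPLEMENTARY MATERIAL — PROOFS

### Preliminaries

The densities $p^e_t$ are smooth, positive and bounded for each $t>0$ (Robinson, 1991). Let $P_x$ be the law of (1) started at $x$. Let $\mu_{x,y}$ be its bridge to $y$, normalized to have mass $p_1(x^{-1}y)$. On $[0,s]$, $s<1$, it has density $p_{1-s}(\gamma_s^{-1}y)$ relative to $P_x$. The measure $\nu$ is proportional to the product of these bridge measures, integrated over the junction poses.

Fix a corridor $e$, choose a spanning tree of $\Gamma$ containing it, and bound the densities of the non-tree corridors by constants. This shows that $\nu$ is normalizable and that

$$\text{the law of }\gamma_e(0)^{-1}\gamma_e(\cdot)\text{ under }\nu\text{ is at most }C\,P_1.\tag{4}$$

Consequently $w$ and $m^a$ are well defined and continuous on all of $[0,1]$, and $W^a$ is continuous in probability on $\mathcal H$.

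Let $\mathcal F_t$ be generated by all junction poses and by all corridors up to time $t$. Predictability refers to this filtration, in which $w$ is a semimartingale on $[0,1)$. Call a random function $\varphi$ *simple* if it is supported on one corridor, vanishes at $0$ and on a fixed interval $[s,1]$, and $\varphi'$ is a predictable step process with deterministic jump times and finitely many values.

**Lemma 1.** *Equation (3) holds for $k\in\mathcal K$, and for $k=e^{\varphi\xi_a}$ with $\varphi$ simple.*

*Proof.* Consider one corridor, on which $k$ is a deterministic constant on $[s,1]$. The path $k\gamma$ solves (1) with noise $w+\int\mathrm{Ad}_{\gamma^{-1}}(k^{-1}k')dt$. The added drift is at most $C(1+|r_t|)$, and $r$ has Gaussian tails under $P_x$, so Novikov's condition holds on short intervals. Girsanov's theorem on $[0,s]$, the Markov property at $s$, and left invariance on $[s,1]$ give

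$$\int F(k\gamma)\rho_k\,d\mu_{x,y}=\int F\,d\mu_{k(0)x,\,k(1)y}\qquad\text{for all }x,y,\tag{5}$$

where $\rho_k$ is restricted to the corridor. For $k\in\mathcal K$, multiply over corridors and use invariance of Haar measure at the junctions. For simple $\varphi$, condition on the junctions and the other corridors. □

We will also use two facts about $\mathcal K$.

*Every null-homotopic $k\in\mathcal K$ is a product of elementary moves.* Subdividing and approximating a homotopy writes $k$ as a product of elements of $\mathcal K$ uniformly close to $1$. Each of these factorizes through the chart $(\theta_a)\mapsto\prod_a\exp(\theta_a\xi_a)$.

*Elementary moves and turns generate $\mathcal K$.* The homotopy classes form the group $\mathrm{Hom}(\pi_1\Gamma,\pi_1K)$. It is generated by the turns on corridors outside a spanning tree of $\Gamma$.

### The Gaussian Structure

*Proof of Proposition 1.* Apply (3) to $\mathcal I_a$-measurable $F$. For $\varphi\in\mathcal H^\circ$ this gives

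$$\mathbb E\big[e^{-W^a(\varphi)}\mid\mathcal I_a\big]=e^{\frac12\int c^a\varphi'^2}.$$

The first claim follows by linearity and continuity.

Apply Gram–Schmidt, for the inner product $\int c^a\varphi'\psi'$, to a fixed linearly independent sequence in $\mathcal H^\circ$ with dense span. This produces an $\mathcal I_a$-measurable orthonormal basis $(\psi_j)$. The variables $W^a(\psi_j)$, defined by linearity, are conditionally independent standard Gaussians. At each pose $i$, set $\beta_i=\sum_j\psi_j(i)W^a(\psi_j)$.

The move $e^{\varphi\xi_a}$ adds $\int c^a\varphi'\psi_j'$ to $W^a(\psi_j)$, so it adds $\varphi(i)$ to $\beta_i$. Hence $\exp(-\beta_i\xi_a)x_i$ is invariant. The conditional precision form of $\beta$ is the least value of $\int c^a\varphi'^2$ among functions with the given values at the poses. This equals $\sum_f\lambda_f(\beta_{f^+}-\beta_{f^-})^2$. □

We need the Gaussian tail bound for adapted integrands as well. On a corridor, put

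$$q^a_t=\frac{m^a_1-m^a_t}{1-t},\qquad Y^a(H)=\int_0^1H_t\,(dm^a_t-q^a_t\,dt).$$

**Lemma 2.** *Let $H$ be predictable with $\int H^2\le\alpha^2$. Then $Y^a(H)$ exists as a limit in probability at $t=1$. For every probability measure $Q$ with an $\mathcal I_a$-measurable density relative to $\nu$,*

$$Q\big(|Y^a(H)|>u,\ C_a\le L\big)\le2\exp\big(-u^2/(2L\alpha^2)\big).$$

*Proof.* First suppose that $H$ vanishes on $[s,1]$. Put $J_t=\int_0^tH_u(1-u)^{-1}du$ and $\varphi_t=(1-t)J_t$, so that $\varphi'=H-J$. Integration by parts gives

$$\int\varphi'^2=\int H^2,\qquad\int\varphi'\,dm^a=Y^a(H).$$

The function $\varphi$ is adapted, vanishes at both ends, and is linear on $[s,1]$. Approximate $\varphi'$ on $[0,s]$ by finitely valued predictable step processes. Continue each approximant of $\varphi$ linearly to reach zero at a time tending to $1$. We obtain simple $\varphi_j$ with $\int(\varphi_j'-\varphi')^2\to0$ and $\int\varphi_j'dm^a\to Y^a(H)$ in probability.

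Each $\varphi_j$ takes finitely many values in $\mathcal H^\circ$, so $e^{-\lambda\varphi_j\xi_a}$ leaves $dQ/d\nu$ unchanged almost surely. Lemma 1 and Fatou's lemma give

$$\mathbb E_Q\exp\Big(\lambda Y^a(H)-\frac{\lambda^2}2\int c^a\varphi'^2\Big)\le1\qquad(\lambda\in\mathbb R),$$

and the tail bound follows. For general $H$, this bound with $Q=\nu$ shows that $Y^a(H1_{[0,s]})$ is Cauchy in probability as $s\to1$. The bound passes to the limit. □

### Nearly Invariant Sets

Throughout this subsection, $A_n$ are events of positive probability with

$$\mathcal E_0(1_{A_n})=o(\nu(A_n)),\tag{6}$$

and $Q_n=\nu(\cdot\mid A_n)$. A random variable $Z_n$, which may or may not depend on $n$, is called *tight* if $\lim_{L\to\infty}\limsup_nQ_n(|Z_n|>L)=0$. We then write $Z_n=O_Q(1)$.

**Lemma 3.** *Suppose $C_a$ is tight. Let $H_n$ be predictable processes on a corridor, and let $(\varphi_n)$ be a bounded deterministic sequence in $\mathcal H$.*

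*(i) $W^a(\varphi_n)$ is tight. If $\int H_n^2$ is tight, so is $Y^a(H_n)$.*

*(ii) $\sup_t(1-t)^{3/5}|q^a_t-m^a_1|$ is tight. If $\sup|H_n|$ is tight, so is the $2/5$-Hölder norm of $t\mapsto\int_0^tH_n(dm^a-m^a_1du)$.*

*(iii) If $\varphi_n\in\mathcal H^\circ$ and $Q_n(E_n)\to0$, then $Q_n(e^{\varphi_n\xi_a}\gamma\in E_n)\to0$.*

*Proof.* Let $h_n=\nu(A_n\mid\mathcal I_a)$, and let $Q^a_n$ have density $h_n/\nu(A_n)$. We have $\mathbb E[|1_{A_n}-h_n|\mid\mathcal I_a]=2\operatorname{Var}(1_{A_n}\mid\mathcal I_a)$. Splitting on the event $\{C_a\le L\}\in\mathcal I_a$ gives

$$\|Q_n-Q^a_n\|_{TV}\le(1+L)^2\frac{\mathcal E_0(1_{A_n})}{\nu(A_n)}+Q_n(C_a>L).$$

So this distance tends to zero, and we may work under $Q^a_n$. By stopping or truncating $H_n$, we may replace each tightness hypothesis on it by a deterministic bound. Part (i) now follows from Proposition 1 and Lemma 2.

On $\{C_a\le L\}$, the process $m^a_t-tm^a_1$ is conditionally centred Gaussian, with increments of variance at most $L|t-s|$. By Kolmogorov's criterion its $2/5$-Hölder norm is tight, which gives the first claim of (ii). Next,

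$$\int_s^tH_n(dm^a-m^a_1du)=Y^a(H_n1_{(s,t]})+\int_s^tH_n(q^a-m^a_1)\,du.$$

Lemma 2 and Kolmogorov's criterion control the first term. The second is $O_Q(1)(t-s)^{2/5}$ by the first claim.

For (iii), put $k_n=e^{\varphi_n\xi_a}$. By (3),

$$Q^a_n(k_n\gamma\in E_n)\le L\,Q^a_n(E_n)+Q^a_n(\rho_{k_n}<1/L),$$

and $\log\rho_{k_n}$ is tight by (i). □

**Lemma 4.** *Under (6), $\sup_\Gamma|r|$ is tight, and so is $m^a_1$ for every translation axis and corridor. In particular, Lemma 3 applies to all axes.*

*Proof.* Lemma 3 applies to translation axes because their conductances are bounded. Collect their momenta into a vector $m^{\rm tr}\in\mathbb R^d$, and let $b_e$ be its value at the end of corridor $e$. Let $\Sigma_e$ be the covariance of the translational noise. By Assumption 1,

$$dm^{\rm tr}=R\Sigma_e^{-1}dw^{\rm tr},\qquad dr=R\Sigma_eR^{\top}dm^{\rm tr}+Rv_e^{\rm tr}dt.$$

Lemma 3(ii) therefore gives, uniformly in $t$,

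$$r_e(t)-r_e(0)=\Big(\int_0^tR\Sigma_eR^\top du\Big)b_e+O_Q(1).\tag{7}$$

Since $r(o)=0$, it follows that $\sup|r|\le C|b|+O_Q(1)$, where $|b|^2=\sum_e|b_e|^2$.

Apply Lemma 3(i) to a basis of the finite-dimensional space of functions in $\mathcal H$ that are linear on each corridor. By linearity,

$$\Big|\sum_e(r_e(1)-r_e(0))\cdot b_e\Big|\le O_Q(1)\sup|r|.$$

By (7), the sum on the left is at least $c|b|^2-O_Q(1)|b|$. Thus $|b|^2\le O_Q(1)(1+|b|)$, so $|b|$ and $\sup|r|$ are tight. □

Let $\mathrm{Log}:G\to\mathfrak g$ be smooth, compactly supported, and equal to $\exp^{-1}$ near $1$. On a corridor whose terminal junction has pose $y$, define

$$B_t=w_t-\int_0^t\frac{\mathrm{Log}(\gamma_u^{-1}y)}{1-u}\,du,\qquad t<1.$$

We regard $B$ as one process with a $\mathfrak g$-valued component for each corridor.

**Lemma 5.** *Suppose $\mathcal E(1_{A_n})=o(\nu(A_n))$. If $H_n$ is predictable, vanishes after a time $s_n<1$, and satisfies $\int|H_n|^2\le1$, then $\int\langle H_n,dB\rangle$ is tight.*

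*Proof.* It suffices to treat one corridor.

*Step 1: all momenta are tight.* Let $k$ be a turn and $L\ge1$. By (3),

$$\nu(k\gamma\in A_n,\ \rho_k>L)\le\nu(A_n)/L.$$

Also $\nu(\gamma\in A_n,\ k\gamma\notin A_n,\ \rho_k>L)\le\mathcal E_1(1_{A_n})$. Hence $Q_n(\rho_k>L)\le1/L+o(1)$.

For the two turns about axis $a$,

$$\log\rho_k=\mp2m^a_{1/2}-2\int_0^{1/2}c^a\,dt.$$

So $m^a_{1/2}$ is tight, and by Lemma 3(ii) so is $m^a_1$. Lemma 4 covers the translation axes. In particular $|q^a_t|\le O_Q(1)(1-t)^{-3/5}$ for every axis.

*Step 2: the path is Hölder continuous.* Any $\mathfrak g$-valued process can be written as $H=\sum_aH^a\mathrm{Ad}_{\gamma^{-1}}\xi_a$. Then

$$\langle H,dw\rangle=\sum_aH^adm^a,\qquad|H^a|\le O_Q(1)|H|,\tag{8}$$

where the bound uses Lemma 4. Apply Itô's formula to the matrix entries of $\gamma$. By (8), Step 1 and Lemma 3(ii), their $2/5$-Hölder norms are tight. Thus $|\gamma_t-y|\le O_Q(1)(1-t)^{2/5}$.

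*Step 3: the remaining momentum is almost predictable.* Put

$$g^a(x)=\langle\mathrm{Ad}_{x^{-1}}\xi_a,\mathrm{Log}(x^{-1}y)\rangle,\qquad\Delta^a_t=q^a_t-\frac{g^a(\gamma_t)}{1-t}.$$

We claim that $\int_0^1(\Delta^a_t)^2dt$ is tight. The function $g^a$ vanishes at $y$, and its left-invariant gradient there is $-\mathrm{Ad}_{y^{-1}}\xi_a$. Itô's formula gives

$$(1-t)\Delta^a_t=\int_t^1\big\langle\mathrm{Ad}_{\gamma^{-1}}\xi_a+\nabla g^a(\gamma),\,dw\big\rangle+O_Q(1)(1-t).$$

The integrand is a smooth function of $\gamma_u$ that vanishes at $y$. By Step 2 and (8), the integral equals $\sum_b\int_t^1H^bdm^b$ with $|H^b_u|\le O_Q(1)(1-u)^{2/5}$. Write

$$\int_t^1H^bdm^b=Y^b(H^b1_{(t,1)})+\int_t^1H^bq^b\,du.$$

The last term is $O_Q(1)(1-t)^{4/5}$ by Step 1, and $(1-t)^{8/5-2}$ is integrable.

For the other term, truncate $H^b_u$ at $L(1-u)^{2/5}$. By Lemma 2, its second moment under $Q^b_n$ on $\{C_b\le L\}$ is at most $C_L(1-t)^{9/5}$. Since $(1-t)^{9/5-2}$ is integrable, Fubini's theorem and Markov's inequality show that $\int_0^1Y^b(H^b1_{(t,1)})^2(1-t)^{-2}dt$ is tight. This proves the claim.

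*Step 4.* With the coordinates of (8),

$$\int\langle H_n,dB\rangle=\sum_a\Big(Y^a(H^a_n)+\int H^a_n\Delta^a\,dt\Big).$$

This is tight by Lemma 3(i), Step 3 and the Cauchy–Schwarz inequality. □

*Proof of Proposition 2.* If the proposition fails, there are events with $\nu(A_n)\to0$ and $\mathcal E(1_{A_n})=o(\nu(A_n))$. We use a contiguity argument in the style of Jacod and Shiryaev (2003, Chapter V).

Work on the space of junction poses and corridor paths on $[0,1)$. Let $\Lambda$ be the law under which the junctions are distributed as under $\nu$ and $B$ is an independent Brownian motion. On each $\mathcal F_s$, $s<1$, the measures $\Lambda$ and $\nu$ are equivalent. Let $D^n_s$ be the density of $Q_n$ relative to $\Lambda$ on $\mathcal F_s$. We show that $D^n_{s_n}$ is tight for every sequence $s_n<1$.

*The junctions.* Let $Z_n\subset G^{V\setminus o}$ have Haar measure tending to zero, and let $U$ be a small fixed neighbourhood of the identity in that group. Write $\gamma_V$ for the junction poses. By Fubini's theorem and unimodularity,

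$$\int_UQ_n(\gamma_V\in gZ_n)\,dg\le\mathrm{Haar}(Z_n).$$

So some $g_n\in U$ satisfy $Q_n(\gamma_V\in g_nZ_n)\to0$. Each $g_n$ is the restriction to the junctions of a product of $\dim G$ elementary moves with bounded norms in $\mathcal H$. Repeated use of Lemma 3(iii) gives $Q_n(\gamma_V\in Z_n)\to0$.

The junction poses are tight, and their density under $\nu$ is bounded below on compact sets. The same conclusion therefore holds whenever $\nu(\gamma_V\in Z_n)\to0$. Applying it to $\{D^n_0>L_n\}$, for arbitrary $L_n\to\infty$, shows that $D^n_0$ is tight.

*The corridors.* Under $\Lambda$ the paths are strong solutions driven by $B$. Martingale representation and Girsanov's theorem give predictable $u_n$ such that $B^n=B-\int u_n\,dt$ is a $Q_n$-Brownian motion and, $Q_n$-almost surely,

$$\log D^n_{s_n}=\log D^n_0+\int_0^{s_n}\langle u_n,dB^n\rangle+\frac12\int_0^{s_n}|u_n|^2dt.\tag{9}$$

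Take any $L_n\to\infty$. Let $H_n$ equal $u_n/\sqrt{L_n}$ until time $s_n$ or until $\int|u_n|^2$ reaches $L_n$, whichever is earlier, and zero afterwards. On the event $\{\int_0^{s_n}|u_n|^2\ge L_n\}$,

$$\int\langle H_n,dB\rangle=\int\langle H_n,dB^n\rangle+\sqrt{L_n}.$$

The left side is tight by Lemma 5, and the integral on the right has second moment at most $1$. So this event has $Q_n$-probability tending to zero. Hence $\int_0^{s_n}|u_n|^2$ is tight, and by (9) so is $D^n_{s_n}$.

*The contradiction.* Remove from every $A_n$ a $\nu$-null set carrying the part of $\Lambda$ singular to $\nu$. Then $\nu(A_n)\to0$ implies $\Lambda(A_n)\to0$. Choose $s_n<1$ and $A'_n\in\mathcal F_{s_n}$ with $(\Lambda+Q_n)(A_n\triangle A'_n)\to0$. For every $L$,

$$1-o(1)=Q_n(A'_n)\le Q_n(D^n_{s_n}>L)+L\Lambda(A'_n).$$

This contradicts the tightness of $D^n_{s_n}$. □

### Proof of Theorem 3

For loops in compact groups with bi-invariant noise, the next lemma is Gross's (1993) ergodicity theorem; see also Sadasue (1995). We prove it for our setting.

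**Lemma 6.** *A bounded function $F$ with $\mathcal E(F)=0$ is constant.*

*Proof.* The function $F$ is invariant under elementary moves and turns, hence under $\mathcal K$. Fix a corridor, and condition on the junctions and the other corridors. Then $F$ is a function on a bridge space $\mu_{x,y}$.

For almost every value of the conditioning, $F$ is invariant under every loop $k$ with $k(0)=1$ that equals $1$ near $t=1$. This holds first for a countable dense family of loops. It extends to all of them because, among loops equal to $1$ on a fixed $[s,1]$, the map $k\mapsto F\circ k$ is continuous in probability for the $H^1$ topology. That continuity follows from (5), Scheffé's lemma and Lusin's theorem.

Choose measurably, for $z\in G$, a smooth path $j_z$ with $j_z(0)=1$ and $j_z=yz^{-1}$ on $[1/2,1]$. On unconditioned paths from $x$, define $\widetilde F(\gamma)=F(j_{\gamma(1)}\gamma)$. Let $k$ start at $1$ and be constant near $t=1$. Then $j_{k(1)z}\,k\,j_z^{-1}$ is a loop of the kind above for every $z$. By (5), $\widetilde F(k\gamma)=\widetilde F(\gamma)$ holds $P_x$-almost surely.

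Now let $\varphi'=1_S1_{(s,t]}$, where $s<t<1$ and $S$ is an event determined by time $s$. Girsanov's theorem gives $\int\widetilde F\rho_k\,dP_x=\int\widetilde F\,dP_x$ for $k=e^{\lambda\varphi\xi_a}$. Differentiating at $\lambda=0$ shows that $\widetilde F$ is orthogonal to $\int\varphi'dm^a$. So the integrand in the Itô representation of $\widetilde F$ is orthogonal to every $\mathrm{Ad}_{\gamma^{-1}}\xi_a$, and therefore vanishes. Thus $\widetilde F$ is constant, and by (5), $F$ is constant on the bridge space.

The corridors are independent given the junctions, so $F$ depends only on the junction poses. It is invariant under their left translations, so it is constant. □

*Proof of Theorem 3.* Each of $\mathcal E$ and $\mathcal E_0$ has the form $\int(F(\gamma')-F(\gamma))^2J(d\gamma,d\gamma')$, where $J$ is symmetric with marginals at most $C\nu$. By Cheeger's inequality (Lawler and Sokal, 1988), such a form dominates a multiple of the variance if its value at $1_A$ is at least $c\,\nu(A)$ whenever $\nu(A)\le1/2$.

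Suppose this fails for $\mathcal E$. By Proposition 2, there are events with $\nu(A_n)\to\theta\in(0,1/2]$ and $\mathcal E(1_{A_n})\to0$. We intersect them, a standard device for asymptotically invariant sequences (Jones and Schmidt, 1987).

Every weak limit point of $1_{A_n}$ has $\mathcal E=0$, so by Lemma 6 it equals $\theta$. For any fixed event $A$, therefore,

$$\nu(A\cap A_n)\to\theta\,\nu(A),\qquad\mathcal E(1_{A\cap A_n})\le\mathcal E(1_A)+\mathcal E(1_{A_n}).$$

By induction on $j$, there are events with probability arbitrarily close to $\theta^j$ and arbitrarily small $\mathcal E$. For large $j$ this contradicts Proposition 2. The first claim follows.

Now let $K$ be simply connected, and suppose events with $\nu(A_n)\le1/2$ satisfy (6). Each turn $k$ is a product of elementary moves. Lemmas 4 and 3(iii), starting from $E_n=A_n^c$, give $\nu(A_n\setminus k^{-1}A_n)=o(\nu(A_n))$. The same holds for $k^{-1}$. By (3), the term of $\mathcal E_1(1_{A_n})$ belonging to $k$ is at most

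$$\nu(A_n\setminus k^{-1}A_n)+\nu(A_n\setminus kA_n).$$

Hence $\mathcal E(1_{A_n})=o(\nu(A_n))$, contradicting the first claim. Cheeger's inequality for $\mathcal E_0$ completes the proof. □

### Proofs of Theorems 1 and 2

*Proof of Theorem 1 and Theorem 2(a).* Let $F$ be a function of the poses.

*Adding auxiliary variables lowers acceptance probabilities.* Let $k$ be a fixed left translation of $G^T$. Suppose a random variable $\rho\ge0$ satisfies $\mathbb E[\Phi(kx)\rho]=\mathbb E\Phi(x)$ for all bounded $\Phi$. Then $\mathbb E[\rho\mid x]=\pi(kx)/\pi(x)$, and Jensen's inequality gives

$$\min\{1,\pi(kx)/\pi(x)\}\ge\mathbb E[\min\{1,\rho\}\mid x].\tag{10}$$

Taking $\rho=\rho_k$ shows that turns contribute at least $c\,\mathcal E_1(F)/T$ to the Dirichlet form of Procedure 1.

*Gaussian pivots.* Fix an axis $a$ and condition on $\mathcal I_a$. By Proposition 1, $F$ is a function of $\beta$, which is standard Gaussian for the norm $\|u\|^2=\sum_f\lambda_f(u_{f^+}-u_{f^-})^2$. A pivot adds $s1_{S_f}$ to $\beta$.

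We have $c_0N_f\le\lambda_f\le C_aN_f$. The boundary of $S_f$ consists of $f$ and at most $\kappa$ non-tree steps, none shorter than $f$. Hence

$$c_0N_f\le\|1_{S_f}\|^2\le(1+\kappa)C_aN_f.\tag{11}$$

Put $\eta=c_0/((1+\kappa)C_a)$. We use the usual tree-stretch argument (cf. Kelner et al., 2013). Every $u$ equals $\sum_f\delta_f1_{S_f}$, where $\delta_f$ is its increment along the tree step $f$, away from the root. By (11), $\sum_f\delta_f^2\|1_{S_f}\|^2\le\|u\|^2/\eta$. Applying Cauchy–Schwarz to $\|u\|^2=\sum_f\delta_f\langle u,1_{S_f}\rangle$ gives $\sum_f\Pi_f\succeq\eta I$, where $\Pi_f$ projects onto $1_{S_f}$.

Let $E_f$ be Gaussian averaging along the direction $1_{S_f}$. On the $j$th Wiener chaos, $j\ge1$, it acts as $(I-\Pi_f)^{\otimes j}\preceq(I-\Pi_f)\otimes I^{\otimes(j-1)}$ (cf. Amit, 1996). Therefore

$$\sum_f\mathbb E\big[(F-E_fF)^2\mid\mathcal I_a\big]\ge\eta\operatorname{Var}(F\mid\mathcal I_a).\tag{12}$$

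*From exact averaging to Metropolis steps.* Random-walk Metropolis for $\mathcal N(0,1)$ with increments $\mathcal N(0,c_0)$ has a positive spectral gap. Indeed, it is geometrically ergodic (Mengersen and Tweedie, 1996), which for a reversible chain implies a gap (Roberts and Rosenthal, 1997).

By (11), the pivot increment has variance between $c_0$ and $c_0/\eta$ in standard units along $1_{S_f}$. Its density is thus at least $\eta^{1/2}$ times that of $\mathcal N(0,c_0)$. So the Metropolis chain for the conditional Gaussian on each such line has gap at least $c\,\eta^{1/2}$.

Combine this with (12), take expectations, and apply (10) with $\rho$ the conditional Gaussian density ratio. The pivots contribute at least

$$\frac cT\sum_a\mathbb E\big[C_a^{-3/2}\operatorname{Var}(F\mid\mathcal I_a)\big]\ge\frac cT\,\mathcal E_0(F)$$

to the Dirichlet form. Theorem 3 now gives both lower bounds.

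For the upper bounds, take a bounded nonconstant function of $x_{f^-}^{-1}x_{f^+}$ for one tree step $f$. Only a pivot at $f$ or a turn can change it, and these are chosen with probability at most $2/T$. The Dirichlet form of a reversible kernel is at most twice the variance, so $\operatorname{gap}\le4/T$. □

*Proof of Theorem 2(b).* Give $K$ a bi-invariant metric, and let $\epsilon$ be a tenth of its injectivity radius. Fix a cycle of $\Gamma$. Call $x$ *tame* if the rotations at the two ends of every step are within $\epsilon$. For tame $x$, geodesic interpolation of the rotations around the cycle defines a class $[x]\in\pi_1(K)$.

A transition between tame states preserves this class. This is clear if it moves all or none of the cycle's poses. Otherwise some step of the cycle has exactly one endpoint moved, so the applied rotation is within $2\epsilon$ of the identity. The two interpolating loops are then within $4\epsilon$ of each other, and hence homotopic.

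Let $N$ be the common value of the $N_e$, so that $T$ is of order $N$. By (4) and the exponential martingale inequality, with probability at least $1-Ce^{-cN}$ the rotation part of $\gamma$ oscillates by less than $\epsilon$ on every step. On this event $x$ is tame, and $[x]$ is the class of $\gamma$ around the cycle.

Turns act transitively on the countably many classes, so by (3) every class has positive probability. Since $\pi_1(K)$ is nontrivial, the event $A=\{x\text{ tame},\ [x]\text{ trivial}\}$ has probability converging to a number in $(0,1)$. A stationary transition can change $1_A$ only if one of its two states is not tame, which has probability at most $Ce^{-cN}$. Testing the gap with $1_A$ completes the proof. □
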